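# The Deployment Complexity of Performative Stability in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In performative reinforcement learning the deployed policy changes the Markov decision process (MDP), and a policy is *stable* if it is optimal in the MDP it creates. For linear MDPs, Mandal and Radanović (2025) analyze regularized retraining, whose guaranteed stability gap is proportional to the sensitivity of the environment. We ask how many deployments are needed to reach an arbitrary gap $\varepsilon$ when the environment is any Lipschitz function of the whole policy. We show that this number is bounded independently of the numbers of states and actions, and we determine its exponent for every feature dimension $D\ge3$. If only the rewards respond, it is $\Theta(\varepsilon^{-(D-2)})$. If the transitions respond, it is $\Theta(\varepsilon^{-(2D-6)})$ for $D\ge5$, even when the rewards are fixed and the Lipschitz constant is arbitrarily small. Both upper bounds come from a root-finding algorithm whose tolerance varies with position and direction. The larger lower bound uses transitions that send the learner to the states where it is nearly indifferent between actions.

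## 1 INTRODUCTION

A deployed policy often changes the system it controls. Users adapt to a recommender, and drivers adapt to a routing service. Mandal, Triantafyllou and Radanović (2023) model this by letting the rewards and transitions of an MDP depend on the deployed policy. The learner then seeks a *performatively stable* policy, one that retraining would not improve.

Mandal and Radanović (2025) brought this model to linear MDPs, with the aim of obtaining guarantees that depend on the feature dimension $D$ and not on the size of the state space. They analyze retraining with a quadratic regularizer when the transitions respond weakly.

Two features of that analysis leave the basic cost of stability open. First, the regularizer must grow with the sensitivity, so the guaranteed gap for the original objective does not tend to zero with more deployments. Second, their Assumption 3 requires that an occupancy measure be determined by its expected feature vector. For fixed transitions and a starting distribution of full support, the occupancy measures form a polytope of dimension $|\mathcal S|(|\mathcal A|-1)$, so the assumption forces $D$ to be at least that large. We therefore ask:

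> If the environment may react to every coordinate of the policy, how many deployments does it take to find an $\varepsilon$-stable policy in a linear MDP? Does it matter whether the reaction is in the rewards or in the transitions?

A bound free of $|\mathcal S|$ is not automatic. For performative *optimality* there is none, even when $D=1$, because the reward can be a bump around a hidden deterministic policy. For stability, one can run a fixed-point search over softmax policies. This needs a mesh of about $\varepsilon^2$ in $D-1$ dimensions and costs roughly $\varepsilon^{-(2D-4)}$ deployments. The direct embedding of Brouwer's problem gives a lower bound of only $\varepsilon^{-(D-2)}$. In general, neither exponent is correct. Our contributions are as follows.

1. We give a root-finding algorithm for a map whose required accuracy is an ellipsoid that varies from point to point (Theorem 1).
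2. When only the rewards respond, we show that $\Theta(\varepsilon^{-(D-2)})$ deployments are necessary and sufficient (Theorem 2).
3. When the transitions may respond, we show that the exponent is $\max\{D-2,\,2D-6\}$ (Theorem 3). The bounds match up to constants, except for one logarithmic factor at $D=4$.
4. We show that the exponent $2D-6$ persists when the environment reacts only to the occupancy measure, with an arbitrarily small Lipschitz constant (Theorem 4).

### 1.1 Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced stability and proved that retraining converges under weak feedback. Anagnostides et al. (2026) prove PPAD-hardness and exponential query lower bounds beyond that regime, by embedding fixed-point problems. The lower bound in Theorem 2 is an embedding of this standard kind. Farina and Perdomo (2026) find a stable *mixture* of models with a number of deployments logarithmic in $1/\varepsilon$. We require a single stationary policy.

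**Performative Reinforcement Learning.** The closest work is Mandal and Radanović (2025), whose model and full-information feedback we adopt. Chen and Huang (2025) and Basu et al. (2025) study performative optimality. Mandal (2026) studies mixtures of policies and also finds responsive transitions harder than responsive rewards. His guarantee against all deviations has an error floor proportional to the range of the transitions. To our knowledge, the deployment complexity of reaching an arbitrary gap in a linear MDP has not been studied.

**Low-Dimensional Interactions.** Light (2025) and Dong, Light and Tong (2026) compute equilibria when the environment depends on a low-dimensional aggregate. We assume no such aggregate. In our setting only the learner's action values are low-dimensional.

**Fixed-Point Computation.** Finding a Brouwer fixed point on a grid of side $N$ in dimension $k$ takes $\Theta(N^{k-1})$ queries (Hirsch et al., 1989; Chen and Deng, 2008; Chen and Teng, 2007). Our lower bounds reduce from this problem. They make the learner imitate the value of a map, an idea familiar from game theory (see Babichenko, 2016). Our algorithms use bisection by topological degree (Kearfott, 1979), slowly varying metrics (Hörmander, 1983), perturbed best responses (Kalai and Vempala, 2005), and self-concordant barriers (Nesterov and Nemirovski, 1994).

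## 2 MODEL

The learner knows finite sets $\mathcal S$ and $\mathcal A$, a discount $\gamma\in(0,1)$, a starting distribution $\rho$, and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^D$. Each stationary policy $\pi$ induces a linear MDP $M(\pi)$ (Jin et al., 2020) with
$$r_\pi(s,a)=\langle\phi(s,a),\theta_\pi\rangle\in[-1,1],\qquad P_\pi(s'\mid s,a)=\langle\phi(s,a),\mu_\pi(s')\rangle .$$
Let $V^{\pi'}_\pi(\rho)$ be the discounted value of $\pi'$ in $M(\pi)$. Since probabilities sum to one,
$$\Big\langle\phi(s,a),\sum_{s'}\mu_\pi(s')\Big\rangle=1\quad\text{for all }(s,a).\tag{1}$$

**Definition 1.** The *gap* of $\pi$ is $\max_{\pi'}V^{\pi'}_\pi(\rho)-V^\pi_\pi(\rho)$. A policy is *$\varepsilon$-stable* if its gap is at most $\varepsilon$.

We measure distances by
$$\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1,$$
$$\|M-M'\|=\max_{s,a}\max\big\{|r(s,a)-r'(s,a)|,\ \|P(\cdot|s,a)-P'(\cdot|s,a)\|_1\big\}.$$

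**Assumption 1.** $\|M(\pi)-M(\pi')\|\le L\|\pi-\pi'\|$ for all $\pi,\pi'$.

This is the policy distance that Mandal and Radanović (2025, Section 5) use for Stackelberg games. The constant $L>0$ is known and arbitrary.

**Deployments.** In one deployment the learner chooses $\pi$ and observes $(\theta_\pi,\mu_\pi)$. Let $N(\varepsilon)$ be the smallest budget of deployments with which a randomized learner finds an $\varepsilon$-stable policy, with probability at least $2/3$, on every instance satisfying Assumption 1. The worst case ranges over all finite $\mathcal S$ and $\mathcal A$ and all $D$-dimensional features. Define $N_{\rm rew}(\varepsilon)$ in the same way for instances in which $P_\pi$ does not depend on $\pi$. We do not count computation.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Asymptotics are for $\varepsilon\to0$. The constant $C$ may change from line to line. Unless stated otherwise, it and all implied constants depend only on $D$, $\gamma$ and $L$.

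## 3 SEARCH WITH A VARYING TOLERANCE

Both upper bounds reduce to the following problem. Fix $\Lambda\ge1$ and $0<\varepsilon\le1/2$. Let $X\subset\mathbb R^n$ be compact and convex, with $0$ in its interior, and contained in an axis-parallel cube $\mathcal Q_0$ of side at most $\Lambda$.

Each $x\in X$ carries a known inner-product norm $\|\cdot\|_x$ and a known positive definite matrix $E_x$ with eigenvalues $\delta_1(x)\ge\dots\ge\delta_n(x)$. We can evaluate an unknown map $G:X\to\mathbb R^n$, and we want a point with $G(x)\in E_x\mathbb B$. We assume:

- **(R1)** $\|v\|_x\le\Lambda|v|/\varepsilon$ for all $v$, and $\varepsilon/\Lambda\le\delta_i(x)\le\Lambda$ for all $i$.
- **(R2)** If $x,y\in X$ and $\|y-x\|_x\le1$, then
$$\tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x,\qquad \Lambda^{-1}E_x^2\preceq E_y^2\preceq\Lambda E_x^2,\qquad |G(x)-G(y)|\le\Lambda\|y-x\|_x.$$
- **(R3)** $\langle G(x),x\rangle<-|E_xx|$ for $x\in\partial X$.

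For $p\in X$ and $0<t\le1$, the *cost* of the ball $B(p,t)=\{y:\|y-p\|_p\le t\}$ is
$$\prod_{i=1}^{n-1}\max\{1,\ t/\delta_i(p)\}.$$
The finest tolerance $\delta_n$ does not appear. The cost of a set is the infimum of the total cost of a finite cover by such balls.

A *cut of size $\ell$* is a set $X\cap\mathcal Q\cap\mathcal H$, where $\mathcal Q$ is a dyadic subcube of $\mathcal Q_0$ of side $\ell$ and $\mathcal H$ is an axis-parallel hyperplane through its center. Let $W(\ell)$ be the largest cost of such a cut.

**Theorem 1.** *Under (R1)–(R3), a randomized algorithm almost surely finds $x\in X$ with $G(x)\in E_x\mathbb B$ using at most*
$$C(n,\Lambda)\Big(1+\sum_{\ell>\varepsilon^2}W(\ell)\Big)$$
*evaluations of $G$, where $\ell$ ranges over the dyadic side lengths.*

The proof is in Appendix A. We replace $G$ by a continuous surrogate $\Gamma$, whose component along each axis of the tolerance ellipsoid is interpolated only as finely as that axis requires.

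> **Algorithm 1 (Coarse-to-fine bisection).** Start with $\mathcal Q=\mathcal Q_0$. While the side of $\mathcal Q$ exceeds $\varepsilon^2$:
> 1. On each of the $n$ cuts through $\mathcal Q$, determine the coarsest component of $\Gamma$. Determine each later component only where all earlier ones vanish.
> 2. Replace $\mathcal Q$ by a subcube on which $\Gamma$ has nonzero degree.
>
> Return a zero of $\Gamma$ in $\mathcal Q\cap X$.

Each vanishing component removes one dimension, so the fine meshes are used only on low-dimensional sets.

## 4 PERFORMATIVE REWARDS

**Theorem 2.** *For every $D\ge3$, $\gamma\in(0,1)$ and $L>0$, we have $N_{\rm rew}(\varepsilon)=\Theta(\varepsilon^{-(D-2)})$.*

The lower bound already holds with $D-1$ states and two actions. Hence additional states and actions cost at most a constant factor.

The proof is in Appendix B. With fixed transitions, the expected feature vectors form a polytope $K$ of dimension at most $D-1$. The difficulty is that nearby points of $K$ can require very different policies, and so induce very different rewards.

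We choose policies that vary at a bounded rate in the metric of a self-concordant barrier for $K$. Near the boundary, this metric has many small unit balls. However, in a direction where a ball is short, the reward parameter needs proportionally less accuracy. Theorem 1 lets these two effects cancel, and a volume argument bounds the total cost.

## 5 PERFORMATIVE TRANSITIONS

**Theorem 3.** *For every $\gamma\in(0,1)$ and $L>0$:*

- *if $D=3$, then $N(\varepsilon)=\Theta(\varepsilon^{-1})$;*
- *if $D=4$, then $\Omega(\varepsilon^{-2})\le N(\varepsilon)\le O(\varepsilon^{-2}\log(1/\varepsilon))$;*
- *if $D\ge5$, then $N(\varepsilon)=\Theta(\varepsilon^{-(2D-6)})$.*

*For $D\ge4$ the lower bound holds with fixed rewards, two actions and $O(1/\varepsilon)$ states.*

The proof is in Appendix C. To see where the exponent comes from, note that greedy behavior is unchanged by shifting or scaling the action values. This leaves $D-2$ relevant dimensions. Moving the action values by $\varepsilon$ can force a constant change in the policy, and therefore in the environment, so the effective mesh is $\varepsilon^2$. A cut has dimension $D-3$ and contains $\varepsilon^{-2(D-3)}$ mesh points.

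For the upper bound, we cannot simply discard the scale, since the action values may vanish or reverse direction. We keep it as a coordinate with a coarse tolerance. For the lower bound, the transitions keep a constant probability on the few states where the deployed policy switches actions. This forces a stable policy to reveal the action values to precision $O(\varepsilon)$.

The larger exponent is specific to function approximation. In a tabular MDP, $D=|\mathcal S||\mathcal A|$ and the policy space has dimension at most $D-1$. Ordinary fixed-point search in that space then uses $O(\varepsilon^{-(D-2)})$ deployments.

### 5.1 Sensitivity to the Occupancy Measure

Under Assumption 1 the environment can react to behavior at states that are never visited. The exponent does not rely on this. Let $d_\pi$ be the state-action occupancy measure of $\pi$ in $M(\pi)$, normalized to mass one. The following is a total-variation form of the sensitivity assumption of Mandal and Radanović (2025).

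**Assumption 2.** $\|M(\pi)-M(\pi')\|\le L_d\|d_\pi-d_{\pi'}\|_1$ for all $\pi,\pi'$.

The Bellman flow equation gives $(1-\gamma)\|d_\pi-d_{\pi'}\|_1\le\|\pi-\pi'\|+\gamma\|M(\pi)-M(\pi')\|$. So for $L_d\le(1-\gamma)/2$, Assumption 2 implies Assumption 1 with $L=2L_d/(1-\gamma)$, and the upper bounds of Theorem 3 apply.

**Theorem 4.** *Let $D\ge4$, $\gamma\in(0,1)$ and $L_d>0$. Finding an $\varepsilon$-stable policy with probability $2/3$ under Assumption 2 requires $\Omega(\varepsilon^{-(2D-6)}/\log^C(1/\varepsilon))$ deployments, even with fixed rewards. The constants depend only on $D$, $\gamma$ and $L_d$.*

The proof, in Appendix D, narrows down the action values in stages. Each stage loses a constant factor of probability, but only $O(\log\log(1/\varepsilon))$ stages are needed.

## 6 CONCLUSION

In a linear MDP, a stable policy can be found to any accuracy with a number of deployments independent of the state and action spaces. For large $D$, responsive transitions nearly double the exponent.

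We have not removed the logarithmic gap at $D=4$ or optimized the dependence on $D$, $\gamma$ and $L$. Our algorithms use exact feedback, and we make no claim about their running time. The lower bounds also apply to learners that see only trajectories, but the optimal number of trajectories remains open.

# Appendix

## A PROOF OF THEOREM 1

Here constants depend only on $n$ and $\Lambda$. A semialgebraic set has *bounded complexity* if it is described by $O(1)$ polynomial conditions of degree $O(1)$, with arbitrary coefficients. The same term applies to a function through its graph. We use two standard facts.

- **(S1)** (Bochnak et al., 1998.) First-order definitions of bounded size preserve bounded complexity. If a semialgebraic subset of $\mathbb R^n\times\mathbb R^n$ has dimension at most $n+k$, then almost every fiber over the second factor has dimension at most $k$. Negative dimension means that the fiber is empty.
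- **(S2)** (Yomdin and Comte, 2004, Chapter 5.) A set of bounded complexity and dimension at most $k$, contained in a Euclidean ball of radius $t$, can be covered by $C(t/t')^k$ balls of radius $t'\le t$.

**Interpolation.** Call a subset of $X$ *$r$-separated* if $\|p-q\|_p\ge r$ for all distinct $p,q$ in it. For $0<r\le1$, let $\mathcal N_r$ be a maximal $(r/8)$-separated set. By maximality and (R2), every $x\in X$ has some $p\in\mathcal N_r$ with $\|x-p\|_p\le r/4$. For $p\in\mathcal N_r$ and a function $f$ on $\mathcal N_r$, put
$$\beta_p(x)=\max\{0,\,1-4\|x-p\|_p^2/r^2\},\qquad I_rf(x)=\frac{\sum_p\beta_p(x)f(p)}{\sum_p\beta_p(x)}.\tag{2}$$
On $X$ the denominator is at least $3/4$, and $|I_rG-G|\le\Lambda r/2$. We also have a packing bound.

**(P)** If $U\subseteq X\cap B(x,1)$ has diameter at most $2t$ in $\|\cdot\|_x$, then at most $C(1+t/r)^n$ of the functions $\beta_p$, $p\in\mathcal N_r$, are nonzero somewhere on $U$.

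Indeed, for each such $p$, (R2) shows that $\|\cdot\|_p$ is within a factor $4$ of $\|\cdot\|_x$. In $\|\cdot\|_x$, these points are therefore $r/32$ apart and within $2r$ of $U$. Comparing volumes proves (P). By compactness, each $\mathcal N_r$ is finite.

**The surrogate.** Let $c_0=1/(2\Lambda^{3/2}\sqrt n)$ and $T_x=c_0\,(I_1E^2(x))^{1/2}$, where $E^2$ denotes $p\mapsto E_p^2$. By (R2),
$$c_0^2\Lambda^{-1}E_x^2\preceq T_x^2\preceq c_0^2\Lambda E_x^2.\tag{3}$$
So the decreasingly ordered eigenvalues of $T_x$ satisfy $\tau_i(x)\asymp\delta_i(x)$ and $\tau_i(x)\le1/2$. Let $e_1(x),\dots,e_n(x)$ be corresponding orthonormal eigenvectors, chosen as a fixed semialgebraic function of the matrix. They need not be continuous.

For each power of two $r$, let $\chi_r$ be the piecewise linear function that equals $1$ at $r$, vanishes outside $(r/2,2r)$, and is linear on $[r/2,r]$ and $[r,2r]$. These functions sum to one. Draw $\zeta$ uniformly from $\frac{\varepsilon}{2\Lambda}\mathbb B$, and define
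$$\Gamma(x)=\sum_{r\le1}\chi_r(T_x)\,I_rG(x)-\zeta,$$
where $\chi_r$ acts on the eigenvalues of $T_x$. The sum is finite and $\Gamma$ is continuous. Its components are
$$\Gamma_i(x):=\langle e_i(x),\Gamma(x)\rangle=\sum_r\chi_r(\tau_i(x))\langle e_i(x),I_rG(x)\rangle-\langle e_i(x),\zeta\rangle.\tag{4}$$
Only scales $r\in(\tau_i/2,2\tau_i)$ contribute, so $|T_x^{-1}(\Gamma(x)+\zeta-G(x))|\le\Lambda\sqrt n$. By (3) and (R1),
$$|E_x^{-1}(\Gamma(x)-G(x))|\le c_0\Lambda^{3/2}\sqrt n+\tfrac12=1.$$
Thus every zero of $\Gamma$ solves the problem. By (R3), $\langle\Gamma(x),x\rangle<0$ on $\partial X$.

**Examining a cut.** We claim that almost surely, for every cut $Y$ of size greater than $\varepsilon^2$:

- $\Gamma$ has no zero on $Y$;
- $C\cdot\mathrm{cost}(Y)$ evaluations determine, at every $x\in Y$, the index and value of the first nonzero $\Gamma_i(x)$.

Let $\mathcal H$ be the hyperplane of $Y$. It suffices to treat one ball $B(p,t)$ of a nearly optimal cover. Set
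$$Z_0=Y\cap B(p,t),\qquad Z_j=\{x\in Z_{j-1}:\Gamma_j(x)=0\},\qquad t_0=t,\quad t_j=\min\{t,\delta_j(p)\}.$$
Radii below refer to $\|\cdot\|_p$. On $Z_0$, formula (4) for $\Gamma_i$ uses $O(1)$ scales $r\asymp\delta_i(p)$, together with scale $1$ for $T_x$.

Let $U$ be a ball of radius $t_j$. By (P), the functions $\Gamma_1,\dots,\Gamma_j$ on $U\cap Z_0$ involve only $O(1)$ net points. Keep only these points and scales in (2) and (4). This gives formulas of bounded complexity, defined on the subset of $\mathcal H$ where their denominators are positive. They agree with $\Gamma_1,\dots,\Gamma_j$ on $U\cap Z_0$.

For fixed $x$, the vanishing of these formulas imposes $j$ independent affine conditions on $\zeta$. Their common zero set in the variables $(x,\zeta)$ therefore has dimension at most $(n-1)+(n-j)$. By (S1), for almost every $\zeta$, their common zero set in $x$ has dimension at most $n-1-j$. The possible formulas and hyperplanes form a finite family that does not depend on $\zeta$, so this holds for all of them at once. In particular, $Z_n$ is empty.

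We now construct covers of $Z_{j-1}$ by $b_j$ balls of radius $t_j$. Since $Z_0\subset\mathcal H$, we can take $b_1\le C(t_0/t_1)^{n-1}$. Given the $j$th cover, $Cb_j$ evaluations reveal $\Gamma_j$ on $Z_{j-1}$, and hence reveal $Z_j$. Applying (S2) in each ball gives
$$b_{j+1}\le Cb_j(t_j/t_{j+1})^{n-1-j}\qquad(j<n).$$
Every $b_j$ is therefore at most
$$C\prod_{j=0}^{n-1}\Big(\frac{t_j}{t_{j+1}}\Big)^{n-1-j}=C\prod_{i=1}^{n-1}\frac{t}{t_i}.$$
This is $C$ times the cost of $B(p,t)$, which proves the claim.

**Bisection.** On $\partial X$, the linear homotopy from $\Gamma$ to $x\mapsto-x$ has no zero. So $\Gamma$ has degree $(-1)^n$ on $\operatorname{int}X$.

Suppose $\Gamma$ has nonzero degree on $\operatorname{int}(\mathcal Q\cap X)$, and examine the $n$ cuts through $\mathcal Q$. By additivity, one of the $2^n$ subcubes $\mathcal Q'$ also has nonzero degree.

The evaluations determine these degrees. To see this, let $G'$ be any other map satisfying (R1)–(R3) and consistent with the evaluations, and let $\Gamma'$ be its surrogate. Each boundary point $x$ of $\mathcal Q'\cap X$ lies on $\partial X$ or on an examined cut. In the first case, both surrogates have negative inner product with $x$. In the second, they have the same first nonzero component. The linear homotopy between $\Gamma$ and $\Gamma'$ thus has no boundary zero, and their degrees agree.

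Finally, suppose $\mathcal Q$ has side at most $\varepsilon^2$. By (R1), $\mathcal Q\cap X$ is covered by $O(1)$ balls $B(x,\varepsilon)$, and every scale in (4) is $\Omega(\varepsilon)$. By (P), $O(1)$ more evaluations reveal $\Gamma$ on all of $\mathcal Q\cap X$, and we output a zero. Summing over the levels proves the theorem. ∎

## B PROOF OF THEOREM 2

### B.1 Upper Bound

It suffices to find a policy with gap $C\varepsilon$. One deployment reveals a parameter $\mu$ for the fixed transitions. Let $K$ be the set of vectors $\sum_{s,a}d(s,a)\phi(s,a)$, where $d$ ranges over normalized occupancy measures. By (1), $n:=\dim K\le D-1$. If $n=0$, every policy is stable. Otherwise, identify the affine hull of $K$ with $\mathbb R^n$.

**The barrier.** The set $K$ has a $\vartheta$-self-concordant barrier $\Psi$ with $1\le\vartheta=O(n)$ (Nesterov and Nemirovski, 1994). Write $H_x=\nabla^2\Psi(x)$ and $|v|_x=|H_x^{1/2}v|$. For $x\in\operatorname{int}K$, the following hold (Nesterov, 2004, Sections 4.1–4.2).

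- **(B1)** If $|y-x|_x=t<1$, then $y\in\operatorname{int}K$ and $(1-t)^2H_x\preceq H_y\preceq(1-t)^{-2}H_x$.
- **(B2)** $|H_x^{-1/2}\nabla\Psi(x)|\le\sqrt\vartheta$.
- **(B3)** If $y\in K$ and $\langle\nabla\Psi(x),y-x\rangle\ge0$, then $|y-x|_x\le3\vartheta$.
- **(B4)** If $|H_x^{-1/2}(u-\nabla\Psi(x))|\le1/2$, then $\max_{y\in K}\langle u,y-x\rangle\le3\vartheta$.

Choose affine coordinates with $\nabla\Psi(0)=0$ and $H_0=I$. Then $\mathbb B\subseteq K\subseteq3\vartheta\mathbb B$. Let $\sigma_1(x)\le\dots\le\sigma_n(x)$ be the eigenvalues of $H_x^{-1/2}$. By (B3), $x\pm v\in K$ implies $|v|_x\le3\vartheta$. Together with (B1), this gives
$$\operatorname{dist}(x,\partial K)\le3\vartheta\,\sigma_1(x),\qquad\sigma_n(x)\le3\vartheta.\tag{5}$$
Take
$$X=(1-\varepsilon)K,\qquad\|v\|_x=4|v|_x,\qquad E_x=\varepsilon H_x^{1/2}.$$
On $X$ we have $\sigma_1\ge\varepsilon/(3\vartheta)$ and $\delta_i=\varepsilon/\sigma_i$. This proves (R1), and (B1) gives the first two parts of (R2).

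**The policies.** Use the net $\mathcal N_1$ and the weights in (2). For each $p\in\mathcal N_1$, choose a policy $\pi^p$ whose occupancy measure $d^p$ has feature vector $p$. Let $\pi_x$ be the policy of the occupancy measure $\sum_p\beta_p(x)d^p/\sum_p\beta_p(x)$, taken uniform at unvisited states. Its feature vector $\nu(x)$ satisfies $\|\nu(x)-x\|_x\le1$.

By the flow equation, the occupancy of a state $s$ is an affine function $o_s$ of the feature vector. Since $o_s\ge0$ on $K$, (B1) gives
$$|o_s(p)-o_s(x)|\le|p-x|_x\,o_s(x).$$
If $o_s(x)=0$, the state is never visited and its policy is constant. Otherwise,
$$\pi_y(\cdot|s)=\frac{\sum_p\beta_p(y)\,o_s(p)\,\pi^p(\cdot|s)}{\sum_p\beta_p(y)\,o_s(p)}.$$
For $y\in X\cap B(x,1)$, only $O(1)$ points $p$ contribute. By (B1), each has $|p-x|_x\le\frac14+\frac18(\frac43)^2<\frac12$, so $o_s(p)/o_s(x)\in[1/2,3/2]$. The weights are $C$-Lipschitz in $\|\cdot\|_x$ and sum to at least $3/4$. Hence $\|\pi_y-\pi_x\|\le C\|y-x\|_x$.

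**The map.** In $M(\pi)$, the value of a policy is an affine function of its feature vector. Let $F(\pi)$ be the gradient of this function. Since $\mathbb B\subseteq K$,
$$|F(\pi)|\le\frac1{1-\gamma},\qquad|F(\pi)-F(\pi')|\le\frac{L}{1-\gamma}\|\pi-\pi'\|.$$
Define $G(x)=F(\pi_x)-\lambda\varepsilon\nabla\Psi(x)$ for a constant $\lambda\ge2$. On $X$ we have $|\varepsilon H_xv|\le3\vartheta|v|_x$, which completes the check of (R2).

For (R3), write $x=(1-\varepsilon)y$ with $y\in\partial K$. By (B1), $\frac{d^2}{dt^2}\Psi(ty)\ge(1-t)^{-2}$. Integrating gives $\varepsilon\langle\nabla\Psi(x),x\rangle\ge(1-\varepsilon)^2\ge1/4$. Both $\langle F(\pi_x),x\rangle$ and $|E_xx|$ are bounded independently of $\lambda$, so (R3) holds for a large constant $\lambda$.

At the point returned by Theorem 1, the vector $u=F(\pi_x)/(\lambda\varepsilon)$ satisfies the hypothesis of (B4). By (B4) and (B2), the gap of $\pi_x$ is
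$$\lambda\varepsilon\max_{y\in K}\langle u,y-\nu(x)\rangle\le\lambda\varepsilon\big(3\vartheta+\tfrac14(\sqrt\vartheta+\tfrac12)\big)\le C\varepsilon.$$

**The cost.** If $n=1$, then $W(\ell)\le1$ and $O(\log(1/\varepsilon))$ deployments suffice. For $n\ge2$ we show that
$$W(\ell)\le C\big(1+\ell^{1/4}\varepsilon^{-(n-1)}\big).\tag{6}$$
Summing (6) gives $O(\varepsilon^{-(n-1)})$, as required.

Let $Y$ be a cut of size $\ell$. If $Y\subseteq B(p,\min\{1,\sqrt\ell\})$ for some $p\in Y$, that ball proves (6). Otherwise every $p\in Y$ has $\sigma_1(p)\le C\sqrt\ell$, because $\|y-p\|_p\le4\sqrt n\,\ell/\sigma_1(p)$ for $y\in Y$.

Take a maximal $\frac12$-separated set $\mathcal N\subseteq Y$. The balls $B(p,1)$, $p\in\mathcal N$, cover $Y$. Each costs at most $C\varepsilon^{-(n-1)}\Pi_p$, where $\Pi_p=\sigma_1(p)\cdots\sigma_{n-1}(p)$. By (B1) and (5), the ellipsoids $B(p,1/8)$ are disjoint, lie in $K$, and lie within $C\sqrt\ell$ of $\partial K$. That region has volume at most $C\sqrt\ell$, so
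$$\sum_{p\in\mathcal N}\Pi_p\,\sigma_n(p)\le C\sqrt\ell.$$
Thus the points with $\sigma_n(p)\ge\ell^{1/4}$ contribute at most $C\ell^{1/4}$ to $\sum_p\Pi_p$.

For the remaining points, intersect $B(p,1/8)$ with the hyperplane of the cut. By eigenvalue interlacing, this central section has $(n-1)$-volume at least $\Pi_p/C$. The sections are disjoint and lie in one Euclidean ball of radius $C\ell^{1/4}$. These points therefore contribute at most $C\ell^{(n-1)/4}\le C\ell^{1/4}$. This proves (6). ∎

### B.2 Lower Bound

Let $k=D-1$, and take a map $g$ with parameter $N_0$ from Lemma 1 below. Use states $1,\dots,k$, actions $\{0,1\}$, and features $\phi(j,a)=(1,a\mathbf e_j)$, where $\mathbf e_j$ is the $j$th standard basis vector. The starting distribution and all transitions are uniform.

Write $x_j=\pi(1|j)$ and set $r_\pi(j,a)=a\eta\,g_j(x)$. Assumption 1 holds with $\eta=1/(CN_0)$. By Lemma 1(b), the gap is
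$$\frac{\eta}{k(1-\gamma)}\sum_j\big[g_j(x)^+(1-x_j)+g_j(x)^-x_j\big]\ge\frac{\eta}{4k}\|g(x)\|_1.$$
Choose $N_0\asymp1/\varepsilon$ with $\eta/(4k)>\varepsilon$. Every $\varepsilon$-stable policy then has $\|g(x)\|_1<1$. A deployment can be simulated with one value of $g$, so Lemma 1 gives the bound $\Omega(\varepsilon^{-(D-2)})$. ∎

**Lemma 1.** *For fixed $k\ge2$ and large $N_0$, there is a family of maps $g:\mathbb R^k\to\mathbb R^k$ such that:*

- *(a) $\|g(x)\|_1\le1$ for all $x$, and $g$ is $CN_0$-Lipschitz;*
- *(b) $g_j(x)\ge0$ if $x_j\le1/4$, and $g_j(x)\le0$ if $x_j\ge3/4$;*
- *(c) finding $x$ with $\|g(x)\|_1<1$, with probability $2/3$ for every map in the family, requires $\Omega(N_0^{k-1})$ evaluations.*

*Proof.* Consider maps $f$ from $\{1,\dots,N_0\}^k$ to $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$ with two properties: $u+f(u)$ always lies in the grid, and $\|f(u)-f(u')\|_\infty\le1$ whenever $\|u-u'\|_\infty\le1$. Chen and Teng (2007, Theorem 2.2) show that finding a zero of such a map takes $\Omega(N_0^{k-1})$ expected queries. A zero can be checked, so by repetition the bound also applies to fixed-budget algorithms that succeed with probability $2/3$.

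Place the grid evenly on $[1/4,3/4]^k$, and let $\bar x$ be the projection of $x$ onto this cube. Let $g(x)$ be the multilinear interpolation of $f$ at $\bar x$. Then (a) and (b) hold, and a value of $g$ needs $2^k$ values of $f$.

No cell contains two opposite nonzero values of $f$. So $\|g(x)\|_1$ is the total interpolation weight of the vertices where $f\ne0$. If it is less than one, the cell containing $\bar x$ has a zero of $f$. This proves (c). ∎

## C PROOF OF THEOREM 3

### C.1 Upper Bound

The optimal action-value function $Q_\pi$ of $M(\pi)$ lies in the span of the features. On this span, consider the seminorm $\mathrm{sp}(q)=\max_{s,a,a'}|q(s,a)-q(s,a')|$. By (1), its kernel contains the constants, so the quotient has dimension $n\le D-1$. If $n=0$, every policy is stable. Otherwise, John's theorem identifies the quotient with $\mathbb R^n$ so that $\mathrm{sp}(q)\le|q|\le\sqrt n\,\mathrm{sp}(q)$.

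Let $F(\pi)\in\mathbb R^n$ be the class of $Q_\pi$. Then $|F(\pi)|\le R:=2\sqrt n/(1-\gamma)$. The Bellman contraction gives $\|Q_\pi-Q_{\pi'}\|_\infty\le L\|\pi-\pi'\|/(1-\gamma)^2$, so $F$ is $C$-Lipschitz. Define
$$\mathrm{loss}(\pi,q)=\max_s\Big[\max_aq(s,a)-\sum_a\pi(a|s)q(s,a)\Big].$$
This is well defined on the quotient, convex in $\pi$, sublinear in $q$, and at most $|q|$. By the performance difference identity, the gap of $\pi$ is at most $\mathrm{loss}(\pi,F(\pi))/(1-\gamma)$.

**The policies.** Let $X=\mathcal Q_0=[-1,1]^n$ and $w(x)=\varepsilon+1-\|x\|_\infty$. Let $\pi_x$ be the average of the greedy policy of $q$, with ties broken in a fixed order, over $q$ uniform in $x+w(x)\mathbb B$. Then
$$\mathrm{loss}(\pi_x,x)\le w(x).\tag{7}$$
If $|x-y|\le w(x)/2$, the two uniform distributions differ by at most $C|x-y|/w(x)$ in total variation. So $\|\pi_x-\pi_y\|\le C|x-y|/w(x)$.

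**The map.** With $\lambda=R+3$, put
$$\|v\|_x=\frac{2|v|}{w(x)},\qquad E_x^2=\varepsilon^2\Big(I+\frac{xx^\top}{w(x)^2}\Big),\qquad G(x)=F(\pi_x)-\frac{\lambda\varepsilon}{w(x)}\,x.$$
Since $1\le w(x)+|x|\le C$, we have $\delta_1\asymp\varepsilon/w$, while $\delta_2=\dots=\delta_n=\varepsilon$. This gives (R1).

For (R2), suppose $|x-y|\le w(x)/2$. Then $w(y)/w(x)\in[1/2,3/2]$. The matrices are comparable because $|E_xv|\asymp\varepsilon(|v|+|\langle x,v\rangle|/w(x))$ and $|\langle x-y,v\rangle|\le w(x)|v|/2$. Since $\varepsilon\le w(x)$, each of the two terms of $G$ changes by at most $C|x-y|/w(x)$.

On $\partial X$ we have $w=\varepsilon$ and $|x|\ge1$. So $\langle G(x),x\rangle\le-3|x|^2$ and $|E_xx|\le2|x|^2$, which gives (R3).

Any vector in $E_x\mathbb B$ can be written as $\varepsilon u+u_0\varepsilon x/w(x)$ with $|u|,|u_0|\le1$. At the point returned by Theorem 1, therefore,
$$F(\pi_x)=\frac{(\lambda+u_0)\varepsilon}{w(x)}\,x+\varepsilon u.$$
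By (7) and sublinearity, $\mathrm{loss}(\pi_x,F(\pi_x))\le(\lambda+2)\varepsilon$. So $\pi_x$ has gap at most $C\varepsilon$.

**The cost.** The case $n=1$ again takes $O(\log(1/\varepsilon))$ deployments. For $n\ge2$, the ball $B(p,t)$ costs at most $C(1+tw(p)/\varepsilon)\,\varepsilon^{-(n-2)}$.

Let $Y$ be a cut of size $\ell$. If some $p\in Y$ has $w(p)\ge2\sqrt n\,\ell$, then one ball with $t=2\sqrt n\,\ell/w(p)$ covers $Y$. Its cost is at most $C(1+\ell/\varepsilon)\varepsilon^{-(n-2)}$.

Otherwise, split $Y$ into layers $Y_\omega=\{x\in Y:\omega\le w(x)<2\omega\}$, for $\omega\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\omega\le2\sqrt n\,\ell$. We claim that $Y_\omega$ is covered by $C(\ell/\omega)^{n-2}$ balls $B(p,1)$ centered in $Y_\omega$.

Each such ball has Euclidean radius at least $\omega/2$, so the claim is clear for $\omega\ge\ell/4$. For $\omega<\ell/4$, note that the cut is at distance at least $\ell/2>2\omega$ from the two facets of $X$ parallel to it. Every point of $Y_\omega$ is therefore within $2\omega$ of one of the other facets. So $Y_\omega$ lies in $2(n-1)$ boxes of dimension $n-1$ with sides $2\omega,\ell,\dots,\ell$, and the claim follows.

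Each of these balls costs at most $C\omega\varepsilon^{-(n-1)}$. In both cases,
$$W(\ell)\le C\varepsilon^{-(n-2)}+C\varepsilon^{-(n-1)}\Big(\ell+\ell^{n-2}\sum_{\varepsilon\le\omega\le2\sqrt n\ell}\omega^{3-n}\Big).$$
Summing over $\ell>\varepsilon^2$ gives $O(\varepsilon^{-1})$ for $n=2$, $O(\varepsilon^{-2}\log(1/\varepsilon))$ for $n=3$, and $O(\varepsilon^{-(2n-4)})$ for $n\ge4$. Since $n\le D-1$, the upper bounds follow. ∎

### C.2 Lower Bound

The case $D=3$ follows from Theorem 2. For $D\ge4$, we build a gadget that forces a nearly optimal policy to reveal a number $z\in[0,1]$.

**Definition 2.** A *meter* with precision $h$ and threshold $\xi$ consists of:

- finite sets of states and actions, with payoffs $R_z(s,a)=\alpha_1(s,a)z+\alpha_0(s,a)$, where $|\alpha_0|,|\alpha_1|\le1$;
- for each policy $\pi$, nonnegative weights $m_\pi$ on the states, of total mass at most one;
- for each policy $\pi$, a *reading* $v_\pi:h\mathbb Z\to[0,1]$ whose support has diameter at most $16h$.

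We require that for every $z\in[0,1]$ and every $\pi$ with
$$\mathrm{Reg}_z(\pi):=\sum_sm_\pi(s)\Big[\max_aR_z(s,a)-\sum_a\pi(a|s)R_z(s,a)\Big]\le\xi,$$
there is a point $t$ with $v_\pi(t)=1$ and $|t-z|\le5h$.

Lemma 2 below turns a meter into a hard instance. We first construct a meter whose weights and reading have Lipschitz constants independent of $h$.

**Construction.** Let $h=2^{-J}$ and $0<b\le1/34$. The states are pairs $(i,t)$ with $1\le i\le J$ and $t\in2^{-i}\mathbb Z\cap[-4,4]$. The actions are $\pm1$, and $R_z((i,t),a)=a(z-t)/4$. Thus each state asks whether $z$ lies above or below $t$.

Put $\psi(p)=\min\{1,\max\{0,4p-2\}\}$. For a candidate value $c\in[0,1]$, define the tests
$$\mathcal T_i(c)=\{t\in2^{-i}\mathbb Z:\ 2^{-i}\le|t-c|\le5\cdot2^{-i}\}.$$
Given $\pi$, let $u_0\equiv1$ and
$$u_i(c)=\min\Big\{u_{i-1}(c),\ \min_{t\in\mathcal T_i(c)}\psi\big(\pi(\operatorname{sgn}(c-t)\mid i,t)\big)\Big\},$$
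$$v_i(t)=\sup\{u_{i-1}(c):c\in[0,1],\ t\in\mathcal T_i(c)\},$$
where an empty supremum is zero. So $u_i(c)$ measures whether the policy agrees with $c$ through level $i$. Set
$$m_\pi(i,t)=b\,2^{i-J}v_i(t),\qquad v_\pi=v_J.$$

**Supports.** We claim that the support of $u_i$ has diameter at most $3\cdot2^{-i}$. Suppose it contains $c<c'$ with $c'-c\ge3\cdot2^{-i}$. Choose $l$ with $3\cdot2^{-l}\le c'-c<6\cdot2^{-l}$, so that $2\le l\le i$.

The interval $[c+2^{-l},c+2\cdot2^{-l}]$ contains some $t\in2^{-l}\mathbb Z$. This point lies between $c$ and $c'$ and belongs to both $\mathcal T_l(c)$ and $\mathcal T_l(c')$. Both actions at $(l,t)$ must then have probability greater than $1/2$, which is impossible.

It follows that the support of $v_i$ has diameter at most $16\cdot2^{-i}$ and contains at most $17$ points. Hence $m_\pi$ has mass at most $34b\le1$.

**Sensitivity.** Minima and suprema preserve Lipschitz constants, so each $v_i(t)$ is $2$-Lipschitz in $\pi$. With the bound on the supports, this gives
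$$\|v_\pi-v_{\pi'}\|_1\le68\|\pi-\pi'\|,\qquad\|m_\pi-m_{\pi'}\|_1\le136\,b\,\|\pi-\pi'\|.\tag{8}$$

**Threshold.** Let $\xi=bh/8$ and suppose $\mathrm{Reg}_z(\pi)\le\xi$. We show by induction that $u_i(z)=1$.

If $u_{i-1}(z)=1$, each state $(i,t)$ with $t\in\mathcal T_i(z)$ has weight $b2^{i-J}$, and its wrong action loses at least $2^{-i-1}$. That action therefore has probability at most $\xi/(bh/2)=1/4$, which gives $u_i(z)=1$. In particular, $v_J(t)=1$ on the nonempty set $\mathcal T_J(z)$. So we have a meter.

Now apply Lemma 2. By (8) and (9), Assumption 1 holds once $b$ and $\eta$ are small enough constants. The condition $\varepsilon\le\gamma^2\eta\xi/k$ then holds with $h\asymp\varepsilon$. The instance has two actions and $O(1/\varepsilon)$ states, and it requires $\Omega(\varepsilon^{-(2D-6)})$ deployments. ∎

**Lemma 2.** *Let $k=D-2\ge2$ and $0<\eta\le1/4$. Take a meter with sufficiently small precision $h$ and threshold $\xi$. There is a family of instances with $D$ features and fixed rewards, whose states are $k$ copies of the meter's states and two more, with the following properties. Here $m^j_\pi$ and $v^j_\pi$ are the weights and reading of copy $j$.*

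- *(a) With $C$ depending only on $D$,*
$$\|M(\pi)-M(\pi')\|\le C\sum_j\big(\|m^j_\pi-m^j_{\pi'}\|_1+\eta\|v^j_\pi-v^j_{\pi'}\|_1\big).\tag{9}$$
- *(b) $d_\pi((j,s),a)=\frac{\gamma}{2k}\,m^j_\pi(s)\,\pi(a\mid j,s)$.*
- *(c) If $\varepsilon\le\gamma^2\eta\xi/k$, then finding an $\varepsilon$-stable policy with probability $2/3$ requires $\Omega(h^{-(2D-6)})$ deployments.*

*Proof.* Take $g$ from Lemma 1 with $N_0=\lceil h^{-2}\rceil$, and set
$$f(x)=\bar x+22kh\,g(x),$$
where $\bar x$ is the projection onto $[1/4,3/4]^k$. For $h\le1/(88k)$, this map takes values in $[0,1]^k$ and is $(C/h)$-Lipschitz. By Lemma 1(b), $\bar x_j-x_j$ and $g_j(x)$ never have opposite signs. Hence
$$\|f(x)-x\|_\infty\le21h\quad\Longrightarrow\quad\|g(x)\|_1<1.\tag{10}$$

Given $\pi$, let $\kappa_j=\|v^j_\pi\|_1$ and $\kappa=\min\{1,\kappa_1,\dots,\kappa_k\}$. If $\kappa=0$, put $z_\pi=0$. Otherwise put
$$x_j=\frac1{\kappa_j}\sum_tt\,v^j_\pi(t),\qquad z_\pi=\kappa f(x).$$

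We claim that $\|z_\pi-z_{\pi'}\|_\infty\le C\Delta$, where $\Delta=\sum_j\|v^j_\pi-v^j_{\pi'}\|_1$. Primes mark the quantities for $\pi'$. If the two readings of some copy have disjoint supports, then $\kappa,\kappa'\le\Delta$ and the claim holds. Otherwise, the two supports of each copy lie in an interval of length $32h$, so
$$\kappa_j|x_j-x_j'|=\Big|\sum_t(t-x_j')\big(v^j_\pi(t)-v^j_{\pi'}(t)\big)\Big|\le32h\Delta.$$
This factor $h$ cancels the Lipschitz constant of $f$. Since also $|\kappa-\kappa'|\le\Delta$, the claim follows.

Call the two extra states $+$ and $-$, and start at $+$. The features are
$$\phi((j,s),a)=\big(1,\ 2\gamma\eta\,\alpha_0(s,a),\ \alpha_1(s,a)\mathbf e_j\big),\qquad\phi(\pm,a)=(1,\pm1,0).$$
The reward is the second coordinate. Let $p_\pi(j,s)=m^j_\pi(s)/(2k)$, and split the remaining probability equally between $+$ and $-$. Each receives at least $1/4$. Set
$$\mu_\pi(j,s)=(p_\pi(j,s),0,0),\qquad\mu_\pi(\pm)=(p_\pi(\pm),0,\pm\eta z_\pi).$$
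From $\pm$, the next state has law $p_\pi$. From $((j,s),a)$, it has law $p_\pi$ with mass $\eta\alpha_1(s,a)z_{\pi,j}$ moved from $-$ to $+$. These are probability distributions because $\eta\le1/4$. Part (a) follows from the claim. Part (b) holds because the state $(j,s)$ has probability $p_\pi(j,s)$ at every time after the start.

The optimal values of $+$ and $-$ differ by exactly $2$. So $Q_\pi((j,s),a)$ equals $2\gamma\eta R_{z_{\pi,j}}(s,a)$ plus a term independent of $a$. By the performance difference identity, the gap of $\pi$ is
$$\frac{\gamma^2\eta}{k(1-\gamma)}\sum_j\mathrm{Reg}_{z_{\pi,j}}(\pi^j),$$
where $\pi^j$ is the restriction of $\pi$ to copy $j$.

If the gap is at most $\gamma^2\eta\xi/k$, every regret is at most $\xi$. By Definition 2, $\kappa=1$ and $\|x-z_\pi\|_\infty\le21h$. Then $z_\pi=f(x)$, and (10) gives $\|g(x)\|_1<1$.

The point $x$ can be computed from $\pi$ without knowing $g$, and each deployment can be simulated with one value of $g$. By Lemma 1, $\Omega(N_0^{k-1})=\Omega(h^{-(2D-6)})$ deployments are needed. ∎

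## D PROOF OF THEOREM 4

We construct a second meter, based on the quadratic scoring rule.

**Construction.** Let $h=2^{-I}$ for an integer $I\ge1$. Put $J=\lfloor\log_2I\rfloor+1$ and $h_i=h\,2^{\lfloor I/2^i\rfloor}$. Then
$$h_0=1,\qquad h_J=h,\qquad h_i^2\ge h\,h_{i-1}/2.$$
Let $\mathcal G_i=h_i\mathbb Z\cap[0,1]$. The states are pairs $(i,c)$ with $1\le i\le J$ and $c\in\mathcal G_{i-1}$. The actions at $(i,c)$ are the points $y\in\mathcal G_i$ with $|y-c|\le h_{i-1}$. We duplicate actions to make all action sets the same size, and $\pi(y\mid i,c)$ denotes the total probability of the copies of $y$. The payoff is
$$R_z((i,c),y)=\frac{(z-c)^2-(z-y)^2}{2h_{i-1}}.$$
It is affine in $z$, with coefficients in $[-1,1]$.

Let $q_0$ be the point mass at $0$, and let $q_i(y)=\sum_cq_{i-1}(c)\,\pi(y\mid i,c)$. For a constant $0<b\le1/2$, and with $\psi$ as in Appendix C.2, define
$$m_\pi(i,c)=b^iq_{i-1}(c),\qquad v_\pi(t)=\psi\big(q_J([t-2h,t+2h])\big).$$
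The weights have mass at most one. Two intervals of probability greater than $1/2$ must intersect, so the support of $v_\pi$ has diameter at most $4h$.

**Threshold.** Suppose $|c-z|\le h_{i-1}$. Then some action at $(i,c)$ is within $h_i/2$ of $z$. Any action $y$ with $|y-z|>h_i$ therefore loses at least $3h_i^2/(8h_{i-1})\ge3h/16$.

The Markov chain with marginals $q_i$ starts within $h_0$ of $z$. To end farther than $h$ from $z$, it must take such an action at some stage. Hence
$$\mathrm{Reg}_z(\pi)\ge\tfrac3{16}\,b^Jh\,\big(1-q_J([z-h,z+h])\big).$$
If the regret is at most $\xi=b^Jh/32$, then $q_J([z-h,z+h])\ge5/6$. So $v_\pi(t)=1$ at the point of $h\mathbb Z$ nearest to $z$, and we have a meter.

**Sensitivity.** Apply Lemma 2 with $\eta=b^{J+1}$. By part (b), $\frac{\gamma b^i}{2k}q_i^j$ is the action marginal of $d_\pi$ on level $i$ of copy $j$. So for two policies,
$$\sum_j\sum_{i=1}^Jb^i\|q_i^j-q_i'^j\|_1\le\frac{2k}\gamma\|d_\pi-d_{\pi'}\|_1.$$
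In each copy,
$$\|m_\pi-m_{\pi'}\|_1\le b\sum_{i=1}^Jb^i\|q_i-q_i'\|_1,\qquad\eta\|v_\pi-v_{\pi'}\|_1\le20\,b\cdot b^J\|q_J-q_J'\|_1.$$
The factor $20$ arises because $\psi$ is $4$-Lipschitz and each grid point lies in five of the intervals. By (9),
$$\|M(\pi)-M(\pi')\|\le Cb\,\|d_\pi-d_{\pi'}\|_1,$$
with $C$ depending only on $D$ and $\gamma$. Fix $b$ with $Cb\le L_d$, so that Assumption 2 holds.

Lemma 2(c) applies whenever $\varepsilon\le\gamma^2b^{2J+1}h/(32k)$. Since $b^{2J+1}\ge b^3I^{-2\log_2(1/b)}$, this condition holds for a power of two $h\asymp\varepsilon\log^{C'}(1/\varepsilon)$, where $C'$ is a large enough constant. The resulting bound $\Omega(h^{-(2D-6)})$ proves the theorem. ∎
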